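# Crossing the Density Chasm: Time Scores Are Not Enough, and Joint Scores Cost the Square Root of the Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based density ratio estimation joins two distant distributions by a bridge and integrates a learned time score. We determine when this overcomes the *density-chasm* problem. The reference distribution is Gaussian, and the width of the chasm is the order-2 Rényi divergence $D$.

First, **time scores do not determine the ratio**. For every diffusion bridge interpolant and every coupling, including the Schrödinger coupling, one function can match the time scores of two targets to any inverse-polynomial accuracy while their log ratios differ by order $D/\log^2D$.

Second, **joint time and data scores do determine it**. Under a polynomially small score-matching loss, an adaptive quadrature recovers the log ratio with $\widetilde O(\sqrt D)$ function evaluations. This count is dimension-free and polylogarithmic in the accuracy, and it requires neither log-concavity nor Lipschitz scores.

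Third, **the square root is optimal** among all algorithms. The upper bound rests on a new complex hypercontractive inequality for the likelihood ratio along a noising trajectory.

## 1. Introduction

Density ratio estimation (DRE) seeks $r=q_1/q_0$ from samples, and is used to compute likelihoods and mutual information. Classifier-based estimators degrade when $q_0$ and $q_1$ are many nats apart. Rhodes et al. (2020) called this the *density-chasm* problem and proposed inserting intermediate distributions $q_t$. Choi et al. (2022) passed to a continuum of them and integrated the *time score* $\partial_t\log q_t$. Chen et al. (2025) added bridge noise, Gaussian dequantization and an entropic optimal transport coupling. This gave the dequantified diffusion and Schrödinger bridge interpolants (**DDBI** and **DSBI**), designed for robustness, stability and a small number of function evaluations (**NFE**).

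These methods assume that an accurately learned time score yields an accurate ratio. However, the score at time $t$ is trained under $q_t$, while the integral evaluates it at a fixed point drawn from $q_1$. One might hope that a better bridge, or a better use of the learned score, would repair this mismatch. We show that within the diffusion bridge family neither does.

We then show that the *data score* $\nabla\log q_t$ supplies the missing information, and we determine the optimal NFE up to logarithms. Table 1 summarizes the results.

**Table 1.** Evaluating $\log r$ at a sample from $q_1$, with polynomially accurate scores.

| Learned model | Error | NFE | Result |
|---|---|---|---|
| Time score, any schedule and coupling | at least $\widetilde\Omega(D)$ | even if unlimited | Theorem 3.1 |
| Joint score, DDBI | at most $\eta$ | $\widetilde O(\sqrt D)$ suffices | Theorem 3.3 |
| Joint score, DDBI | at most $1/3$ | $\widetilde\Omega(\sqrt D)$ is necessary | Theorem 3.5 |

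Our contributions are:

- We prove that no estimator can convert a polynomially small time score-matching loss into an accurate log ratio (Theorem 3.1).
- We prove a dimension-free *ridge inequality*, which controls the likelihood ratio at complex times (Theorem 3.2).
- We derive a joint-score estimator with NFE $\widetilde O(\sqrt D)$ (Theorem 3.3), apply it to mutual information (Corollary 3.4), and prove a matching lower bound (Theorem 3.5).

## 2. Background

Throughout, $q_0=\mathcal N(0,I_d)$, $q_1$ is the target after dequantization, and $r=q_1/q_0$. For functions on $\mathbb R^d$, $\|\cdot\|_p$ is the norm of $L^p(q_0)$. Constants $c,C>0$ depend only on the schedule and noise factor defined below, and never on $d$.

### 2.1. Density Ratio Estimation with Diffusion Bridges

Fix a noise factor $\gamma>0$ and a schedule $\alpha,\beta\in C^1[0,1]$ with $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. Given a coupling $(X_0,X_1)$ of $q_0$ and $q_1$, and an independent $Z\sim q_0$, let $q_t$ be the density of

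$$X_t=\alpha_tX_0+\beta_tX_1+\sigma_tZ,\qquad \sigma_t^2=\gamma^2\lambda(t),\quad \lambda(t)=t(1-t).\tag{1}$$

The independent coupling gives DDBI. The *linear schedule* $\alpha_t=1-t$, $\beta_t=t$ with the entropic coupling gives DSBI (Chen et al., 2025).

Write $\tau_t=\partial_t\log q_t$ and $\mathbf s_t=\nabla\log q_t$. Measurable models $\hat\tau,\hat{\mathbf s}$ have losses

$$\mathcal L_{\rm time}=\int_0^1\lambda(t)\,\mathbb E_{q_t}|\hat\tau_t-\tau_t|^2\,dt,\qquad 
\mathcal L_{\rm joint}=\mathcal L_{\rm time}+\int_0^1\mathbb E_{q_t}|\hat{\mathbf s}_t-\mathbf s_t|^2\,dt.\tag{2}$$

Up to the factor $\gamma^2$, the first is the objective of Chen et al. (2025) with their default weight. An algorithm receives $X\sim q_1$, queries the models adaptively, and returns $\hat L$. It has *accuracy* $\eta$ if $\mathbb P(|\hat L-\log r(X)|\le\eta)\ge3/4$.

### 2.2. The Width of the Chasm

For $J\ge D\ge2$, let $\mathcal Q(D,J)$ be the set of targets, in any dimension, such that

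$$\log\mathbb E_{q_0}r^2\le D,\qquad \mathbb E_{q_1}|\nabla\log r|^2\le J.$$

The first quantity is the order-2 Rényi divergence, which dominates $\mathrm{KL}(q_1\|q_0)$. The second will enter our upper bound only through its logarithm.

For $q_1=\mathcal N(m,\varepsilon I)$ with $\varepsilon\le1$, direct integration gives

$$\mathbb E_{q_0}r^2\le\varepsilon^{-d/2}e^{|m|^2},\qquad \mathbb E_{q_1}|\nabla\log r|^2=|m|^2+d(1-\varepsilon)^2/\varepsilon.\tag{3}$$

Both left sides are convex in $q_1$. So any law supported in $\{|x|\le\varrho\}$, however singular, belongs after dequantization at variance $\varepsilon$ to the class with $D=2+\varrho^2+\frac d2\log\frac1\varepsilon$ and $J=2+\varrho^2+d/\varepsilon$.

### 2.3. Mehler Operators

For complex $|z|<1$ and $y\in\mathbb C^d$, set $T_zf(y)=\int K_z(x,y)f(x)\,q_0(dx)$, where

$$K_z(x,y)=(1-z^2)^{-d/2}\exp\Big(-\frac{z^2|x|^2+z^2\,y\cdot y-2z\,x\cdot y}{2(1-z^2)}\Big).$$

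The kernel lies in $L^2(q_0)$, and $T_zf(y)$ is holomorphic in $(z,y)$ for $f\in L^2(q_0)$. For polynomials and all complex $z,z'$,

$$T_zf(y)=\mathbb Ef\big(zy+\sqrt{1-z^2}\,Z\big),\qquad T_zT_{z'}=T_{zz'}.$$

The semigroup $T_{e^{-s}}$ has generator $\mathsf L=\Delta-y\cdot\nabla$.

We use the theorem of Beckner (1975): for $m\ge2$, real $\omega$ with $\omega^2\le1/(m-1)$, and every complex polynomial $f$ on $\mathbb R^d$,

$$\|T_{i\omega}f\|_m\le\|f\|_{m/(m-1)}.\tag{4}$$

## 3. Method

### 3.1. Time Scores Do Not Determine the Ratio

**Theorem 3.1.** *Fix any schedule and any $\gamma>0$. Let $D\ge C$, $e^{-cD^{1/4}}\le\delta\le1$ and $N=D/\delta$. There exist a dimension $d\le D$, a target $\bar q_1$, a random target $q_1$ with $\mathbb Eq_1=\bar q_1$, and a nonrandom function $\hat\tau$ with the following properties.*

1. *The target $\bar q_1$ belongs to $\mathcal Q(D,N^C)$, and $\hat\tau$ has $\mathcal L_{\rm time}\le\delta^2$ for it under **every** coupling. With probability at least $0.97$, both statements also hold for $q_1$.*
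2. *With probability at least $0.95$ over $q_1$ and $X\sim q_1$,*
$$\log q_1(X)-\log\bar q_1(X)\ge\Gamma:=cD/\log^2N.$$

*Consequently, no algorithm that queries only $\hat\tau$ has accuracy $\Gamma/3$ for all targets in $\mathcal Q(D,N^C)$ and all models with $\mathcal L_{\rm time}\le\delta^2$. This holds however the coupling is chosen, with unlimited queries and up to $e^{cD/\log N}$ further samples from the target.*

The proof is in Appendix A.2. Even a loss of $e^{-cD^{1/4}}$ is compatible with an error of order $\sqrt D$.

The idea is to average the heat flow over an exponentially distributed amount of noise. Away from a moving front, the resulting density is nearly an eigenfunction of the Laplacian. Its time score is therefore nearly constant there, whatever its spatial structure. We place a codebook behind the front and make it so large that noise has erased it at the front. Finally, we shrink the data so that the schedule and coupling have negligible effect. Both targets are dequantified, at variance $N^{-C}$.

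### 3.2. A Dimension-free Ridge Inequality

From now on we use DDBI with the linear schedule. Put

$$\varsigma_t^2=(1-t)^2+\gamma^2\lambda(t),\qquad k_t^2=t^2+\varsigma_t^2=1+(\gamma^2-2)\lambda(t),\qquad \sin\theta=t/k_t.$$

The map $t\mapsto\theta$ increases from $0$ to $\pi/2$. For independent $X\sim q_1$ and $Z\sim q_0$, let

$$U_\theta=X\sin\theta+Z\cos\theta,\qquad V_\theta=X\cos\theta-Z\sin\theta,\qquad Y_t=k_tU_\theta=tX+\varsigma_tZ.$$

Then $Y_t\sim q_t$, so this trajectory stays where the models are trained. Define

$$\Phi(\zeta)=(T_{\sin\zeta}\,r)(U_\zeta),\qquad F(\theta)=\log\Phi(\theta).$$

We have $F(0)=0$ and $F(\pi/2)=\log r(X)$. Since $\Phi(\theta)=k_t^dq_t(Y_t)/q_0(U_\theta)$,

$$F'(\theta)=\frac{dt}{d\theta}\Big[\tau_t(Y_t)+\dot Y_t\cdot\mathbf s_t(Y_t)+d\,\frac{\dot k_t}{k_t}\Big]+U_\theta\cdot V_\theta.\tag{5}$$

One joint-score evaluation thus gives one value of $F'$. For multimodal targets, $F'$ can change abruptly at random times. We control these changes through $\Phi$, which is holomorphic where $|\sin\zeta|<1$. Let $\mathbb E_0$ denote expectation when $X\sim q_0$ instead of $q_1$.

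**Theorem 3.2 (Ridge Inequality).** *Suppose $\|r\|_2^2\le e^D$. Let $0<\theta<\pi/2$, $\mu=\sin\theta\cos\theta$, $0<|w|\le\mu/8$ and $m=\mu^2/(16w^2)$. In every dimension,*

$$\mathbb E_0\frac{|\Phi(\theta+iw)|^m}{\Phi(\theta)^{m-2}}\le\|r\|_2^2.\tag{6}$$

*Consequently, for $X\sim q_1$,*

$$\mathbb E\Big(\frac{|\Phi(\theta+iw)|}{\Phi(\theta)}\Big)^{\mu^2/(64w^2)}\le e^{D/2},\qquad 
\mathbb E\exp\Big(-\frac{\mu^2F''(\theta)}{128}\Big)\le e^{D/2}.\tag{7}$$

The proof is in Appendix A.3. A real step $w$ can change $F$ by order $D|w|$. By (7), an imaginary step typically raises $\log|\Phi|$ by at most order $Dw^2/\mu^2$. This is the source of the step size $D^{-1/2}$.

### 3.3. Adaptive Joint-score DRE

Let $\hat F'$ be (5) with the models in place of the true scores, and put $\Lambda=\log(J/\eta)$.

**Algorithm 1.** *Input:* a point $X$, models $\hat\tau,\hat{\mathbf s}$, and $D,J,\eta$.

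1. Draw $Z\sim q_0$. Set $R=D+C\Lambda$ and $n=\lceil C\Lambda\rceil$. Let $\theta_0$ be the largest number $2^{-j}\pi/8$ below $c\eta^2/\sqrt J$.
2. Cover $[\theta_0,\pi/2-\theta_0]$ by the *blocks* $[L,2L]$, for $L=\theta_0,2\theta_0,\dots,\pi/8$, and their reflections about $\pi/4$. Rescale each block to $[0,1]$, so that the integrand becomes $\hat g=L\hat F'$.
3. Cut $[0,1]$ into *cells* of length $h_0$, the largest power of two below $c/\sqrt R$.
4. For a cell with center $a$ and length $h$, draw $a_-$ uniformly from $[a-5h,a-4h]$ and $a_+$ uniformly from $[a+4h,a+5h]$. Accept the cell if $h(\hat g(a_+)-\hat g(a_-))\le1/50$. Otherwise halve it and test both halves. Abort if a block requires more than $C\sqrt R$ tests.
5. Split each accepted cell at a uniform point of its middle third. Apply the $n$-point Gauss–Legendre rule to $\hat g$ on both parts.

*Output:* the sum $\hat L$ of these values, or $0$ after an abort.

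**Theorem 3.3.** *Let $q_1\in\mathcal Q(D,J)$, $0<\eta\le1/8$ and $\mathcal L_{\rm joint}\le\delta^2$. Algorithm 1 uses at most*

$$C\Lambda^2\sqrt{D+\Lambda}$$

*joint-score evaluations, and*

$$\mathbb P\big(|\hat L-\log r(X)|>\eta\big)\le\eta+C\Lambda^{5/2}\sqrt{D_\gamma}\;\delta/\eta.$$

*Here $D_\gamma=D$ for the variance-preserving choice $\gamma^2=2$, and $D_\gamma=D+d$ otherwise.*

The proof is in Appendix A.4. For $\gamma^2=2$, the dimension appears nowhere in the statement. The theorem applies in particular to the targets of Theorem 3.1.

**Corollary 3.4 (Mutual Information).** *Let $(A,B)\sim q_1\in\mathcal Q(D,J)$. Suppose models with $\mathcal L_{\rm joint}\le\delta^2$ are given for $q_1$ and for its marginals $q_A,q_B$. Three runs of Algorithm 1 estimate the pointwise mutual information $\log\frac{q_1(A,B)}{q_A(A)q_B(B)}$ within $3\eta$. The failure probability is at most three times the bound in Theorem 3.3.*

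### 3.4. Number of Function Evaluations

**Theorem 3.5.** *Let $D\ge C$ and $e^{-cD^{1/4}}\le\delta\le1$. Suppose an algorithm has accuracy $1/3$ for every target in $\mathcal Q(D,D)$ of dimension $\lfloor D/20\rfloor$, and for all models with $\mathcal L_{\rm joint}\le\delta^2$. Then its worst-case NFE is at least*

$$c\sqrt{D/\log(D/\delta)}.$$

The proof is in Appendix A.5. Take $J$, $1/\eta$ and $1/\delta$ polynomial in $D$, with $\delta\le c\eta\Lambda^{-5/2}D_\gamma^{-1/2}$. Theorems 3.3 and 3.5 then show that the optimal NFE is $\widetilde\Theta(\sqrt D)$.

## 4. Related Works

**Density Ratio Estimation.** Time and joint score matching are due to Choi et al. (2022), whose pathwise estimator already integrates the joint score along a moving point. Our contribution to that idea is the optimal quadrature and its analysis. Guth et al. (2025) and Yu et al. (2026) also combine temporal and spatial information.

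Yu et al. (2025) and Chen et al. (2026) bound the error of time-score integration under Lipschitz assumptions. The latter bound contains the exponential of a Lipschitz constant of $\log q_t$. Theorem 3.1 shows that, for the loss (2), no estimator can replace such a factor by a polynomial in $D$. Unlike the sample-size barrier of McAllester and Stratos (2020), this obstruction persists when the regression problem has been solved accurately. Chewi et al. (2025) reduce density estimation to data-score estimation.

**Diffusion Models and Complex Time.** Xun and Price (2026) prove an $\widetilde\Omega(\sqrt d)$ query bound for sampling by hiding a random codebook that is informative only in a narrow noise window. Theorem 3.5 adapts their construction to ratios and joint scores. Mixtures of a reference law with hidden codebooks also appear in arXiv:2612.31494. The codebook estimates are a form of soft covering (Wyner, 1975).

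Gatmiry et al. (2026) approximate scores by polynomials in time, with bounds in terms of a support radius. Complex perturbations of Gaussian convolutions are studied in arXiv:2612.37978. Our bounds depend instead on the divergence. Their proof combines Beckner's inequality with a monotonicity argument in the style of Epperson (1989) and Carbonaro and Dragičević (2017).

## 5. Conclusions

A diffusion bridge with an accurate time score does not by itself overcome the density chasm. With an accurate data score as well, a chasm of $D$ nats can be crossed in $\widetilde\Theta(\sqrt D)$ evaluations.

These are worst-case theoretical results, and we report no experiments. They concern a Gaussian reference and test points drawn from the target, and they take the score-matching loss as given. We do not determine the largest score error compatible with the optimal NFE, or whether joint scores under a Schrödinger coupling allow fewer evaluations.

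## A. Proofs

### A.1. Random Codebooks

Let $\xi_1,\dots,\xi_M$ be independent with law $q_0$. For $0\le b\le3/4$, put

$$\rho_b=\frac1M\sum_iK_b(\xi_i,\cdot),\qquad \mathcal I(b)=-\tfrac12\log(1-b^2),\qquad \mathsf D=(\partial_b,\nabla_y,\,y\cdot\nabla_y).$$

Thus $\rho_bq_0$ is the uniform mixture of the laws $\mathcal N(b\xi_i,(1-b^2)I)$.

**Lemma A.1.** *Let $0<a\le1$.*

*(a) For every $y$, $\mathbb E\rho_b(y)=1$. Also $\mathbb E\|\rho_b\|_2^2\le(1-b^2)^{-d}$ and $\mathbb E\int|\mathsf D\log\rho_b|^4\rho_b\,dq_0\le Cd^4$.*

*(b) If $d\,\mathcal I(b)\le\log M-ad$, then $\mathbb E\int(|\rho_b-1|+|\mathsf D\rho_b|)\,dq_0\le Cd\,e^{-a^2d/32}$.*

*(c) If $d\,\mathcal I(b)\ge\log M+ad$, then $\mathbb E\int_{\{\rho_b\le e^{ad/2}\}}\rho_b\,dq_0\le e^{-a^2d/16}$.*

*Proof.* Under $P=K_b\cdot(q_0\otimes q_0)$, the vectors $\xi,y$ are standard Gaussians with correlation $b$. The formula for $K_b$ gives $|\mathsf D\log K_b|\le C(d+|\xi|^2+|y|^2)$, whose $L^4(P)$ norm is at most $Cd$. Part (a) follows from Jensen's inequality and $\iint K_b^2\,dq_0\,dq_0=(1-b^2)^{-d}$.

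Under $P$, the vectors $W_\pm=(\xi\pm y)/\sqrt{2(1\pm b)}$ are independent standard Gaussians, and

$$\log K_b-d\,\mathcal I(b)=\tfrac b2(|W_+|^2-|W_-|^2).$$

This variable has moment generating function $(1-\vartheta^2b^2)^{-d/2}\le e^{\vartheta^2d}$ for $|\vartheta|\le1/2$. So each of its tails beyond $\pm ad/2$ has probability at most $e^{-a^2d/16}$. Part (c) follows from $\rho_b\ge K_b(\xi_i,\cdot)/M$.

For (b), the vector $\Psi=(K_b,\mathsf DK_b)(\xi,y)$ has mean $(1,0)$ over $\xi$. Split it according to whether $K_b>Me^{-ad/2}$. By Cauchy–Schwarz under $P$, the large part contributes at most $Cd\,e^{-a^2d/32}$. A variance bound shows that the other part contributes at most

$$\Big(M^{-1}\iint|\Psi|^2\,1_{\{K_b\le Me^{-ad/2}\}}\,dq_0\,dq_0\Big)^{1/2}\le Cd\,e^{-ad/4}.\qquad\square$$

### A.2. Proof of Theorem 3.1

Set

$$H=N^{20},\quad \ell=N^{-200},\quad d=\Big\lfloor\frac D{300\log N}\Big\rfloor,\quad \kappa=C_1\log N,\quad \Delta=\frac1{300\kappa},$$

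where $C_1$ is a large constant. The hypotheses on $D$ and $\delta$ ensure that $\kappa^3\le d$ and that $d$ is large.

**(1) The targets.** For $s\ge1$, define

$$\nu_s=\frac1M\sum_i\mathcal N(\xi_i,sI),\qquad \bar\nu_s=\mathbb E\nu_s=\mathcal N(0,(1+s)I).$$

Then $(\nu_s/\bar\nu_s)(y)=\rho_b(by)$ with $b=(1+s)^{-1/2}$. Write $\iota(s)=\mathcal I(b)=\frac12\log(1+1/s)$, and note that $\iota'\le-1/12$ on $[1,2]$. Take $M=\lceil e^{d\iota(2-2\Delta)}\rceil$.

Let $S$ have density $w$ on $[1,3]$, where

$$w(s)=w(2)e^{\kappa(s-2)}\quad(s\le2),\qquad w(s)=w(2)e^{-100\kappa(s-2)}\quad(s>2).$$

Then $w\le1.1\kappa$ and $\mathbb P(S>2-3\Delta)\le0.03$. For $v\ge0$, put

$$p_v=\int w(s)\nu_{s+v}\,ds,\qquad \bar p_v=\int w(s)\bar\nu_{s+v}\,ds.$$

Let $q_1$ and $\bar q_1$ be the images of $p_0$ and $\bar p_0$ under $y\mapsto\ell y$.

By (3), $\mathbb E\|r\|_2^2\le\ell^{-d}\,\mathbb Ee^{\ell^2|\xi_1|^2}\le(2/\ell)^d$. Hence, by Markov's inequality, with probability at least $0.98$,

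$$\|r\|_2^2\le e^D,\qquad (\mathbb E_{q_1}|X_1|^8)^{1/8}\le C\ell\sqrt d.\tag{8}$$

On this event, (3) also gives $q_1\in\mathcal Q(D,N^{402})$. By convexity, the same bounds hold for $\bar q_1$.

**(2) The heat flows share a time score.** Let $\psi=-w'/w$. It equals $-\kappa$ below $2$ and $100\kappa$ above $2$. Define the nonrandom function

$$o_v=\frac1{\bar p_v}\int w(s)\psi(s)\bar\nu_{s+v}\,ds,\qquad |o_v|\le100\kappa.$$

Integrate by parts in $s$ and use $\int w(\psi-o_v)\bar\nu_{s+v}\,ds=0$. This gives

$$\partial_vp_v-o_vp_v=w(3)\nu_{3+v}-w(1)\nu_{1+v}+\int w(s)(\psi(s)-o_v)(\nu_{s+v}-\bar\nu_{s+v})\,ds.$$

Let $\mathcal R(v)$ be the $L^1(dy)$ norm of the left side. The boundary terms contribute at most $C\kappa e^{-\kappa}$. By Lemma A.1(b) with $a=\Delta/12$, the range $s+v\ge2-\Delta$ contributes at most $C\kappa d\,e^{-cd/\kappa^2}$ in expectation.

In the remaining range, $v<1$ and $\psi(s)=-\kappa$. Draw $Y\sim\bar\nu_{S+v}$, and let $S'$ be a conditionally independent copy of $S$ given $Y$. Then $|\psi(s)-o_v(y)|=101\kappa\,\mathbb P(S'>2\mid Y=y)$. Since $\mathbb E|\nu-\bar\nu|\le2\bar\nu$ pointwise, this range contributes at most

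$$202\kappa\,\mathbb P(S<2-\Delta,\ S'>2)\le404\kappa\,\mathbb P(|\hat S-S|\ge\Delta/2)\le C\kappa e^{-cd/\kappa^2}.$$

Here $\hat S=|Y|^2/d-1-v$, and the last step is a chi-square tail bound. As $\kappa^3\le d$, a large enough $C_1$ gives

$$\sup_{v\ge0}\mathbb E\,\mathcal R(v)\le Cd^2e^{-c\kappa}\le N^{-100}.\tag{9}$$

For $\bar p_v$ only the boundary terms occur, so (9) holds for it too.

**(3) Transfer to every schedule and coupling.** Put $v_t=\sigma_t^2/\ell^2$ and define

$$\hat\tau_t(y)=\begin{cases}\dot v_t\,o_{v_t}(y/\ell),&1-t\le H\ell^2\quad\text{(late times)},\\ \partial_t\log\mathcal N(y;0,(\alpha_t^2+\sigma_t^2)I),&1-t>H\ell^2\quad\text{(early times)}.\end{cases}$$

Fix either target, assume (8), and fix any coupling. Let $m_t=\alpha_tX_0+\beta_tX_1$. We compare $X_t=m_t+\sigma_tZ$ with $X_t^*=m_t^*+\sigma_tZ^*$, where $Z^*\sim q_0$ is independent of $(X_0,X_1)$. We take $m_t^*=X_1$ at late times and $m_t^*=\alpha_tX_0$ at early times.

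The boundary conditions on the schedule and (8) show that $(|m_t-m_t^*|+\lambda|\dot m_t-\dot m_t^*|)/\sigma_t$ has $L^8$ norm at most $\epsilon_t\le1$, where

$$\epsilon_t=C\sqrt{d(1-t)}\quad\text{(late)},\qquad \epsilon_t=C\ell\sqrt{d\,t/(1-t)}\quad\text{(early)}.$$

Differentiating the Gaussian kernel gives $\lambda\tau_t(X_t)=\mathbb E[A\mid X_t]$, with

$$A=\lambda\,\dot m_t\cdot Z/\sigma_t+\tfrac12\dot\lambda\,(|Z|^2-d).$$

Therefore

$$\mathcal E_t:=\lambda\,\mathbb E_{q_t}|\tau_t-\hat\tau_t|=\sup_{|g|\le1}\mathbb E\big[g(X_t)\,(A-\lambda\hat\tau_t(X_t))\big].$$

Define $A^*$ and $\mathcal E_t^*$ likewise for $X_t^*$. At early times $\mathcal E_t^*=0$. At late times $\mathcal E_t^*\le v_t\mathcal R(v_t)$, because $\lambda|\dot v_t|\le v_t$.

The variables $A$, $A^*$, $\lambda\hat\tau_t(X_t)$ and $\lambda\hat\tau_t(X_t^*)$ have $L^4$ norms at most $B$, where:

- $B=CdH$ at late times, since $\lambda|\hat\tau_t|\le100\kappa\gamma^2H$;
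- $B=Cd$ at early times, since $\lambda|\hat\tau_t(y)|\le C\big(d+|y|^2/(\alpha_t^2+\sigma_t^2)\big)$.

Given $(X_0,X_1)$, couple $X_t$ and $X_t^*$ maximally. They differ with probability at most $\epsilon_t$. When they agree, $Z^*-Z=(m_t-m_t^*)/\sigma_t$, so $\mathbb E[|A-A^*|\,1_{\{X_t=X_t^*\}}]\le C\sqrt d\,\epsilon_t$. Cauchy–Schwarz on the complementary event then gives

$$\mathcal E_t\le\mathcal E_t^*+CB\sqrt{\epsilon_t}.$$

Interpolating between $L^1$ and $L^4$,

$$\lambda^2\,\mathbb E_{q_t}|\tau_t-\hat\tau_t|^2\le\mathcal E_t^{2/3}(2B)^{4/3}\le CB^2\big((\mathcal E_t^*)^{2/3}+\epsilon_t^{1/3}\big).$$

We integrate this against $dt/\lambda$. The integral of $\epsilon_t^{1/3}$ is at most $C(d/H)^{1/6}$ over early times and $C(dH\ell^2)^{1/6}$ over late times. By (9) and Markov's inequality, with probability at least $0.99$,

$$\int_{\rm late}(v_t\mathcal R(v_t))^{2/3}\,\frac{dt}\lambda\le C(HN^{-100})^{2/3}.$$

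This event does not depend on the coupling. Hence

$$\mathcal L_{\rm time}\le Cd^3H^{-1/6}+Cd^3H^3N^{-200/3}\le CD^3N^{-10/3}\le\delta^2,$$

which proves part 1.

**(4) The densities differ.** Draw the codebook, then $S$, then $Y\sim\nu_S$. Suppose $S\le2-3\Delta$. Lemma A.1(c) with $a=\Delta/13$ gives $(\nu_S/\bar\nu_S)(Y)>e^{d\Delta/26}$, except with probability at most $0.01$.

For $S\le s\le S+1/d$, we have $w(s)\ge w(S)$ and $\nu_s\ge(S/s)^{d/2}\nu_S\ge\nu_S/2$. Thus $p_0\ge w(S)\nu_S/(2d)$.

After averaging over the codebook, $(S,Y)$ has density $w(s)\bar\nu_s(y)$. So

$$\mathbb P\big(\bar p_0(Y)>200\,w(S)\bar\nu_S(Y)\big)\le\int_1^3\!\!\int\frac{\bar p_0(y)}{200}\,dy\,ds=0.01.$$

Altogether, with probability at least $0.95$,

$$\log(p_0/\bar p_0)(Y)\ge d\Delta/26-\log(400d)\ge cD/\log^2N.$$

This proves part 2.

**(5) No algorithm succeeds.** Take at most $e^{d/20}$ samples from the random target, including $X$. Since $M\ge e^{d/5}$, their codeword indices are distinct with probability at least $0.99$. Given distinct indices, and averaged over the codebook, they are independent with law $\bar q_1$. The model $\hat\tau$ is the same for all targets.

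An algorithm with accuracy $\Gamma/3$ would therefore be within $\Gamma/3$ of $\log(\bar q_1/q_0)(X)$ with probability at least $0.74$. It would also be within $\Gamma/3$ of $\log(q_1/q_0)(X)$ with probability at least $0.72$. These two events and the event in part 2 would intersect, which is impossible. $\square$

### A.3. Proof of Theorem 3.2

**Lemma A.2.** *Let $m\ge4$, and let $z=z_1+iz_2$ satisfy $1-1/m\le z_1\le1$ and $mz_2^2\le1$. For every real polynomial $f$ with $\inf f>0$ and every $s\ge0$,*

$$\int|T_{e^{-sz}}f|^m\,(T_{e^{-s}}f)^{2-m}\,dq_0\le\|f\|_2^2.$$

*Proof.* Put $u=T_{e^{-sz}}f$, $v=T_{e^{-s}}f$ and $B=|u|^mv^{2-m}$. Then $\partial_su=z\mathsf Lu$ and $\partial_sv=\mathsf Lv$. Both $u$ and $v$ are polynomials and $v\ge\inf f$, so we may differentiate under the integral and integrate by parts. All integrands vanish where $u=0$. Elsewhere write

$$\xi=\xi_1+i\xi_2=\nabla u/u,\qquad \beta=\nabla v/v,\qquad e=(m-2)(\xi_1-\beta).$$

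Then $g:=\nabla\log B=2\xi_1+e$, and $\frac d{ds}\int B\,dq_0=-\int BQ\,dq_0$, where

$$Q=m\operatorname{Re}\big[z(g-\xi)\cdot\xi\big]-(m-2)(g-\beta)\cdot\beta.$$

With $\kappa=2-m(1-z_1)\in[1,2]$, expansion gives

$$Q=\kappa(|\xi_1|^2+\xi_1\cdot e)+mz_1|\xi_2|^2-mz_2\,\xi_2\cdot e+\frac{m-1}{m-2}|e|^2.$$

Minimizing over $\xi_1$ and $\xi_2$, and using $z_1\ge3/4$,

$$Q\ge\Big(1-\frac\kappa4-\frac{mz_2^2}{4z_1}\Big)|e|^2\ge\Big(1-\frac12-\frac13\Big)|e|^2\ge0.$$

So $\int B\,dq_0$ is nonincreasing in $s$, and it equals $\|f\|_2^2$ at $s=0$. $\square$

**(1) Reduction to polynomials.** Inequality (6) does not require $\int r\,dq_0=1$. Approximate $\sqrt r$ in $L^4(q_0)$ by real polynomials $f_j$. Then $f_j^2+1/j\to r$ in $L^2(q_0)$, so the corresponding functions $\Phi$ converge pointwise. By Fatou's lemma, we may assume that $r$ is a polynomial with positive infimum.

Note that $m\ge4$. Put

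$$b=\sqrt{\sin\theta},\qquad a=b/\cosh w,\qquad h=T_{\sin(\theta+iw)/a}\,r,\qquad k=T_br.$$

Write $y=U_\theta$ and $v=V_\theta$. These are independent standard Gaussians under $\mathbb E_0$, and

$$\Phi(\theta)=T_bk(y),\qquad \Phi(\theta+iw)=(T_ah)(y\cosh w+iv\sinh w).$$

**(2) The imaginary shift in space.** Let $h_y(u)=h(by+\sqrt{1-b^2}\,u)$ and $\omega=a\sinh w/\sqrt{1-b^2}$. Since $(1-b^2)(1+\omega^2)=1-a^2$, the polynomial formula for $T_z$ gives

$$\Phi(\theta+iw)=(T_{i\omega}h_y)(v).$$

Moreover, $\omega^2\le w^2/(1-\sin\theta)\le2w^2/\mu^2\le1/(m-1)$. By (4) and then Hölder's inequality,

$$\int|\Phi(\theta+iw)|^m\,q_0(dv)\le\big(T_b|h|^{m/(m-1)}(y)\big)^{m-1}\le T_b\big(|h|^mk^{2-m}\big)(y)\,\big(T_bk(y)\big)^{m-2}.$$

Divide by $\Phi(\theta)^{m-2}$ and integrate in $y$. The left side of (6) is then at most $\int|h|^mk^{2-m}\,dq_0$.

**(3) The imaginary shift in time.** Write $b=e^{-s}$, so that $s\ge\frac14\cos^2\theta$. Then $h=T_{e^{-sz}}r$, where

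$$s(1-z)=2\log\cosh w+\log(1+i\cot\theta\tanh w).$$

Hence $0\le s(1-z_1)\le w^2/\sin^2\theta$ and $s|z_2|\le|w|\cot\theta$. These give $m(1-z_1)\le1/4$ and $mz_2^2\le1$. Lemma A.2 now proves (6).

**(4) Change of measure.** Return to the original $r$, and let $W=|\Phi(\theta+iw)|/\Phi(\theta)$. By Cauchy–Schwarz and (6),

$$\mathbb E[W^{m/2}\Phi(\theta)]=\mathbb E_0[r(X)W^{m/2}\Phi(\theta)]\le\|r\|_2^2.$$

The law of $U_\theta$ has density $T_{\sin\theta}r$ with respect to $q_0$, so $\mathbb E[1/\Phi(\theta)]=1$. A second application of Cauchy–Schwarz gives $\mathbb EW^{m/4}\le\|r\|_2$, which is the first bound in (7). Finally, $w^{-2}\log W\to-F''(\theta)/2$ as $w\to0$, and Fatou's lemma gives the second. $\square$

### A.4. Proofs of Theorem 3.3 and Corollary 3.4

Let $I=[-\frac12,\frac32]$, $\Omega=I+i[-\frac1{32},\frac1{32}]$ and $c_0=2^{-11}$. Suppose $f$ is holomorphic near $\Omega$ and positive on $I$. Put $G=\log f$ on $I$, and

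$$A(u+iv)=v^{-2}\log^+\big(|f(u+iv)|/f(u)\big).$$

Write $G''_-$ for the negative part of $G''$. Call $f$ *$R$-regular* if

$$\iint_\Omega e^{c_0A}\le e^R,\qquad \int_Ie^{c_0G''_-}\le e^R,\qquad |G|\le R\ \text{ at }-\tfrac12,-\tfrac14,\tfrac54,\tfrac32.$$

**Lemma A.3.** *Let $f$ be $R$-regular with $R\ge2$, and put $\mathcal E=\int_I|\hat g-G'|$. Except on an event of probability $C\mathcal E\log R$, steps 3–5 of Algorithm 1 do not abort, and they compute $G(1)-G(0)$ with error at most $C\sqrt R\,2^{-n}+\Xi$. Here $\Xi\ge0$ and $\mathbb E\,\Xi\le Cn^2\mathcal E$.*

*Proof.* Put $\epsilon=1/100$. For $h\le h_0$, the quantity $h^2(R+2\log(1/h))$ can be made smaller than any fixed constant by the choice of $c$ in step 3. Jensen's inequality then gives

$$h\int_{a-5h}^{a+5h}G''_-\le\frac\epsilon2,\qquad \frac{h^2}{|\mathsf B|}\iint_{\mathsf B}A\le\frac\epsilon{20},\tag{10}$$

for every $a\in[0,1]$ and every disc $\mathsf B\subset\Omega$ of radius $h$.

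Jensen's inequality also gives $\int_IG''_-\le CR$. With the four bounds on $|G|$ and the mean value theorem, this yields $G'(\frac54)\le CR$ and $G'(-\frac14)\ge-CR$. Hence

$$\int_{-1/4}^{5/4}|G''|\le CR.\tag{11}$$

**(1) Few cells are tested.** Draw the test points in advance for all cells in the first $C\log R$ levels of subdivision. For one cell, Markov's inequality gives

$$\mathbb P\big(h|\hat g-G'|(a_+)>\epsilon/2\big)\le\frac2\epsilon\int_{a+4h}^{a+5h}|\hat g-G'|,$$

and likewise for $a_-$. Summing over cells, all these scaled errors are at most $\epsilon/2$, except with probability $C\mathcal E\log R$. Assume this from now on.

The acceptance threshold is $2\epsilon$, so a rejected cell satisfies $h\int_{a-5h}^{a+5h}|G''|\ge\epsilon$. At a fixed level, each point lies in at most eleven such intervals. By (11), at most $CRh$ cells of length $h$ are rejected.

In particular, none is rejected once $h<c/R$, so the subdivision stays within the levels drawn in advance. The total number of tests is at most $1/h_0+CRh_0\le C\sqrt R$.

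**(2) Accepted cells have no nearby complex zeros.** For an accepted cell, $h(G'(a_+)-G'(a_-))\le3\epsilon$. By (10), $h\int_{a-4h}^{a+4h}|G''|\le4\epsilon$. Set

$$\phi(\zeta)=f(\zeta)\exp\big(-G(a)-G'(a)(\zeta-a)\big).$$

For real $u$ with $|u-a|\le4h$, we have $|\log\phi(u)|\le16\epsilon$. Therefore $\log|\phi|\le16\epsilon+16h^2A$ almost everywhere on the disc $|\zeta-a|\le4h$. Subharmonicity of $\log|\phi|$ and (10) give $|\phi|\le e^{0.2}$ on $|\zeta-a|\le3h$.

Write $\phi=1+\sum_{j\ge1}\phi_j(\zeta-a)^j$. Parseval's identity gives $\sum_{j\ge1}|\phi_j|^2(3h)^{2j}\le e^{0.4}-1$. So on $|\zeta-a|\le2h$,

$$|\phi-1|^2\le(e^{0.4}-1)\sum_{j\ge1}(4/9)^j<4/9.$$

Thus $\log\phi$ is holomorphic on this disc and bounded by $2$. By Cauchy's estimates, $G'$ differs on the cell from a polynomial of degree less than $n$ by at most

$$\frac4h\sum_{j>n}j\,4^{-j}\le\frac4h\,2^{-n}.$$

**(3) Quadrature error.** The Gauss–Legendre rule has positive weights and is exact on that polynomial. Applied to $G'$, it makes an error of at most $8\cdot2^{-n}$ per cell.

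Let $\Xi$ be the result of applying the rule to $|\hat g-G'|$ on all accepted cells. On $[0,1]$, its nodes are at distance at least $(2n+1)^{-2}$ from both endpoints (Szegő, 1975, Theorem 6.21.2). Because the split point is random, each node therefore has density at most $3(2n+1)^2/h$ on its cell. The weights on a cell sum to $h$, and each weight is at most $h$ times its value for the unit interval. Hence $\mathbb E\,\Xi\le6(2n+1)^2\mathcal E$. $\square$

*Proof of Theorem 3.3.* There are $O(\Lambda)$ blocks, each using $O(n\sqrt R)$ evaluations. This gives the NFE bound.

**(1) Regularity.** On a block of length $L$ with left endpoint $\theta_*$, let $f(\zeta)=\Phi(\theta_*+L\zeta)$. Throughout $\theta_*+LI$ we have $\sin\theta\cos\theta\ge L/4$. Theorem 3.2 therefore applies on all of $\Omega$, and gives the pointwise bounds

$$\mathbb Ee^{c_0A}\le1+e^{D/2},\qquad \mathbb Ee^{c_0G''_-}\le1+e^{D/2}.$$

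Also $\mathbb Ee^{F(\theta)}=\|T_{\sin\theta}r\|_2^2\le e^D$ and $\mathbb Ee^{-F(\theta)}=1$. By Fubini's theorem and Markov's inequality, all blocks are $R$-regular except with probability $C\Lambda e^{D-R}\le\eta/2$.

**(2) The endpoints.** Let $\mathrm{Ent}(f)=\int f\log f\,dq_0$. Along $T_{e^{-s}}r$, the entropy decreases at a rate equal to the relative Fisher information. That rate is at most $Je^{-2s}$, by $\nabla T_b=bT_b\nabla$ and Cauchy–Schwarz. Hence

$$\mathrm{Ent}(T_br)\le Jb^2/2,\qquad \mathrm{Ent}(r)-\mathrm{Ent}(T_br)\le J(1-b^2)/2.$$

The variable $F(\theta_0)$ is the log-likelihood ratio of the law of $U_{\theta_0}$ against $q_0$. The variable $F(\pi/2)-F(\pi/2-\theta_0)$ is that of $r(X)\mathbb P_0$ against $\Phi(\pi/2-\theta_0)\mathbb P_0$. By the display above, both have mean at most $J\theta_0^2/2$.

We use $\mathbb E_P|\log\frac{dP}{dQ}|\le\mathrm{KL}(P\|Q)+\sqrt{2\,\mathrm{KL}(P\|Q)}$ (Barron, 1986). By the choice of $\theta_0$ and Markov's inequality, the two omitted terms total at most $\eta/2$ in absolute value, except with probability $\eta/2$.

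**(3) Score errors.** We have $\dot Y_t=\dot k_tU_\theta+k_t\dot\theta\,V_\theta$. Also $\dot\theta^2\le C/\lambda$, because $\cos\theta\ge c\sqrt{1-t}$ and $t/k_t$ has a bounded derivative.

For any unit vector field $\mathbf e$, the variable $V_\theta\cdot\mathbf e(U_\theta)$ is standard normal under $\mathbb P_0$. The entropy inequality $\mathbb EW\le\mathrm{KL}(q_1\|q_0)+\log\mathbb E_0e^W$ gives

$$\mathbb E(V_\theta\cdot\mathbf e(U_\theta))^2\le4D+2,\qquad \mathbb E|U_\theta|^2\le4D+2d.$$

Take $\mathbf e$ in the direction of the data-score error, and recall that $\dot k_t=0$ when $\gamma^2=2$. The enlarged blocks $\theta_*+LI$ have bounded overlap. They correspond to times with $t\ge c\theta_0$ and $1-t\ge c\theta_0^2$, over which $\int dt/\lambda\le C\Lambda$. So (5), (2) and Cauchy–Schwarz give

$$\mathbb E\sum_{\rm blocks}\mathcal E\le C\sqrt{D_\gamma\Lambda}\;\delta.$$

**(4) Conclusion.** Condition on $(X,Z)$ and apply Lemma A.3 to every block. The deterministic quadrature errors total at most $C\Lambda\sqrt R\,2^{-n}\le\eta/4$. The probability that an exceptional event of the lemma occurs, or that $\sum\Xi>\eta/4$, is at most

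$$C(\log R+n^2/\eta)\sqrt{D_\gamma\Lambda}\;\delta\le C\Lambda^{5/2}\sqrt{D_\gamma}\;\delta/\eta.$$

Adding the failure probabilities from (1) and (2) proves the theorem. $\square$

*Proof of Corollary 3.4.* The marginal ratio $r_A$ is the conditional expectation of $r$ under $q_0$. Its score $\nabla\log r_A$ is the conditional expectation of $\nabla_A\log r$ under $q_1$. The same holds for $B$, so both marginals lie in $\mathcal Q(D,J)$ by Jensen's inequality. The pointwise mutual information equals $\log r-\log r_A-\log r_B$, and a union bound finishes the proof. $\square$

### A.5. Proof of Theorem 3.5

Let $d=\lfloor D/20\rfloor$, $a=C_2\sqrt{\log(D/\delta)/d}$ and $m=\lfloor1/(30a)\rfloor$, with $C_2$ large. The hypotheses ensure that $a\le0.02$ and $ad\ge1$.

Draw $j$ uniformly from $\{1,\dots,m\}$, and then a codebook of size $M_j=\lceil e^{3jad}\rceil$. Set $r=\frac12(1+\rho_{1/2})$. With $b_t=t/(2k_t)$,

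$$q_t(y)=\tfrac12\big(1+\rho_{b_t}(y/k_t)\big)\,\mathcal N(y;0,k_t^2I).$$

By Lemma A.1(a), $\mathbb E\|r\|_2^2\le(4/3)^d$. By (3), the expected relative Fisher information is at most $d/6$. So $q_1\in\mathcal Q(D,D)$ with probability at least $0.98$.

**(1) The models.** The windows $W_j=\{t:|d\,\mathcal I(b_t)-\log M_j|<ad\}$ are pairwise disjoint. At $(t,y)$, the models return the true scores if $t\in W_j$ or $\rho_{b_t}(y/k_t)>e^{ad/2}$. Otherwise they return the *null scores*, namely those of $\mathcal N(0,k_t^2I)$.

The functions $\dot b_t$, $\dot k_t$ and $1/k_t$ are bounded. So for $t\notin W_j$, the integrand of $\mathcal L_{\rm joint}$ is at most

$$C\int_{\{\rho_b\le e^{ad/2}\}}|\mathsf D\log\rho_b|^2\rho_b\,dq_0,\qquad b=b_t.$$

Below the window, bound this by interpolating between Lemma A.1(b) and the fourth moment in (a). Above the window, use Cauchy–Schwarz with (c) and (a). In both cases the expectation is at most $Cd^2e^{-ca^2d}\le\delta^2/100$. Hence $\mathcal L_{\rm joint}\le\delta^2$ with probability at least $0.99$.

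**(2) Indistinguishability.** Suppose the algorithm makes at most $m/20$ queries. Run it on the target $q_0$, with exact null scores and input $X\sim q_0$. With probability at least $3/4$, it returns $|\hat L|\le1/3$.

This run is independent of $j$ and the codebook. A given query lies in $W_j$ with probability at most $1/m$. Since $\mathbb E\rho_b(y)=1$, it exceeds the threshold with probability at most $e^{-ad/2}\le1/m$. So with probability at least $0.9$, the run is unchanged when the models from (1) are substituted.

Next, $d\,\mathcal I(1/2)>0.14d\ge\log M_j+ad$. Lemma A.1(a,c) and Markov's inequality give

$$\mathbb P(\rho_{1/2}(X)>0.01)\le e^{-ad/2}+100e^{-a^2d/16}\le0.01.$$

Outside this event, $\log r(X)\le\log0.505<-2/3$.

Thus, for $X\sim q_0$, the instance is admissible and the error exceeds $1/3$ with probability at least $0.75-0.10-0.01-0.03=0.61$. Since $q_1\ge q_0/2$, some admissible instance has failure probability at least $0.305$ under its own target. This exceeds $1/4$, contradicting accuracy $1/3$. The NFE is therefore greater than $m/20\ge c\sqrt{D/\log(D/\delta)}$. $\square$
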